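# On the existence of Lipschitz continuous optimal feedback control without coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an optimal control problem for a nonlinear ODE in $\mathbb R^n$ with $C^{2,1}$ data and a closed convex control set $U$, near a locally optimal control satisfying the strengthened Legendre condition. We show that a locally optimal feedback control, Lipschitz continuous in the state, exists if and only if the map from the terminal to the initial states of the neighboring extremals is locally Lipschitz invertible. Our main result requires no integral second-order condition. Suppose that the reference control is a strict local minimizer and that the projection onto $U$ is locally a difference of convex mappings, as it is for polyhedra and balls. Then, for all nearby initial states outside a set of measure $O(\eta)$, a locally optimal feedback with Lipschitz constant $O(1/\eta)$ in the state exists in a tube of radius of order $\eta^2$ around the optimal trajectory. Hence existence can fail only within a closed set of dimension at most $n-1/2$. The feedback is also Lipschitz continuous in time if the reference control is continuous. We prove a global version for a class of control-affine problems. The exponents are sharp, and the assumption on the projection cannot be omitted.

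**Key Words:** optimal control, optimal feedback control, Lipschitz continuity, delta-convex mapping, value function

**MSC 2020:** 49N35, 49K40, 49N60, 93B52

# 1 Introduction

This paper deals with a Bolza problem on a fixed interval $[0,T]$ for a nonlinear system whose controls take values in a closed convex set $U$. The data have locally Lipschitz continuous second derivatives in the state and the control. In this setting Dontchev, Krastanov and Veliov [6, Theorem 5.2] proved that a Lipschitz continuous locally optimal feedback control exists around a reference solution under two hypotheses. One is coercivity of the second variation on all variations with values in $U-U$. The other is isolatedness of the reference control as a solution of the Hamiltonian variational inequality. We keep only a pointwise consequence of coercivity, the strengthened Legendre condition.

We first determine exactly when the feedback exists. For any closed convex $U$, and under the Legendre condition, a locally optimal feedback that is Lipschitz continuous in the state exists if and only if the neighboring extremals do not focus at the initial time (Theorem 5.2). It can be chosen Lipschitz continuous in time as well precisely when the reference control is continuous. This contains the theorem of [6] and applies to problems that are not coercive.

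Our second and main goal is to show that the feedback exists for most initial states without any such condition. We assume that the reference control is a strict local minimizer satisfying the Legendre condition, and that the projection onto $U$ is locally a difference of convex mappings. The latter holds for all polyhedra and for sets given by convex $C^{2,1}$ inequalities with independent active gradients. At every initial time, outside a set of nearby initial states of measure $O(\eta)$, we obtain a feedback with Lipschitz constant $O(1/\eta)$ in the state, in a tube of radius of order $\eta^2$ (Theorem 6.1). The states at which existence fails, which may include the reference state, lie in a closed set of Minkowski dimension at most $n-1/2$. For the same class of control sets we also obtain globally optimal feedback when $U$ is compact, the system is affine in the control with linear growth, and the running cost is strongly convex in the control. We assume no strict complementarity, no structure of the switching times, and no genericity of the data. Examples show that the exponents are sharp and that the result is false for general convex $U$.

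Finally, under the same assumptions, we deduce that the value function has a Lipschitz continuous state gradient near every point outside the exceptional set.

Regularity of the value function off a small closed set is classical when the minimized Hamiltonian is at least $C^2$; see Fleming [8] and the book [3]. The results closest to ours are those of Cannarsa and Frankowska [1] and of Cannarsa, Frankowska and Scarinci [2]. For such Hamiltonians, they prove $C^2$ regularity along optimal trajectories that start where the value function has a proximal subgradient. With control constraints these results do not apply in general, because the Hessian of the minimized Hamiltonian jumps when a constraint becomes active. This loss of smoothness matters: even for distance functions, the closure of the singular set may have positive measure when the data are only $C^{1,1}$ [10].

For constrained problems, Malanowski and Maurer [9] obtain smooth dependence on parameters from a second-order sufficient condition, strict complementarity and regular junctions. Dontchev and Malanowski [7] characterize Lipschitz stability under general perturbations by a coercivity condition that takes account of strongly active constraints. The link between smoothness of the value function and absence of crossing extremals, which underlies Theorem 5.2, is studied by Caroff and Frankowska [4].

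The main tool is the calculus of delta-convex mappings of Veselý and Zajíček [12]. We prove that the extremals depend on their terminal state in a delta-convex way, uniformly in time, and this replaces smoothness of the Hamiltonian flow. An analogous inheritance property of flows, for the weaker notion of path differentiability, is due to Marx and Pauwels [11].

The paper is organized as follows. Section 2 states the problem and the assumptions, and Section 3 collects facts about delta-convex mappings. Section 4 studies the extremals. Section 5 proves the criterion for existence of the feedback, and Section 6 proves the main theorem and its sharpness. Section 7 treats the value function.

# 2 The optimal control problem

For an initial time $\tau\in[0,T]$ and an initial state $\xi\in\mathbb R^n$ we minimize

$$J(\tau,\xi;u):=g(x(T))+\int_\tau^T h(t,x(t),u(t))\,dt \tag{1}$$

subject to

$$\dot x(t)=f(t,x(t),u(t)),\quad x(\tau)=\xi,\qquad u\in L^\infty,\quad u(t)\in U\ \text{ a.e.}, \tag{2}$$

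where $U\subset\mathbb R^m$ is nonempty, closed and convex. The smoothness assumptions are those of [6]. The functions $f$, $h$, $g$ are twice differentiable in $(x,u)$, and they and their first and second derivatives in $(x,u)$ are locally Lipschitz continuous in all variables.

We write $\mathbb B_r(x)$ for a closed ball, $\operatorname{meas}$ for Lebesgue outer measure, $\Pi_U$ for the Euclidean projection onto $U$, and $N_U$ for the normal cone mapping.

Let $H(t,x,u,\lambda)=h(t,x,u)+\lambda^\top f(t,x,u)$. A control that is locally optimal in $L^\infty$ satisfies, together with its state $x$ and adjoint $\lambda$,

$$\dot x=f(t,x,u),\qquad \dot\lambda=-H_x(t,x,u,\lambda),\quad \lambda(T)=g_x(x(T)),\qquad 0\in H_u(t,x,u,\lambda)+N_U(u). \tag{3}$$

A reference pair $(\bar x,\bar u)$ with initial data $(0,x_0)$ is *locally optimal* if, for some $e_0>0$, no feasible $u$ with $\|u-\bar u\|_\infty\le e_0$ has smaller cost. It is *strictly* locally optimal if all such $u\ne\bar u$ have larger cost. Its adjoint is $\bar\lambda$, and a bar over a function means evaluation along $(\bar x,\bar u,\bar\lambda)$. We use the following conditions.

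– *Legendre condition:* there is $\rho>0$ such that $w^\top\bar H_{uu}(t)w\ge\rho|w|^2$ for a.e. $t$ and all $w\in U-U$.

– *D.c. projection:* each component of $\Pi_U$ is locally a difference of two convex functions.

For comparison, the *coercivity* condition of [6] requires, for some $\rho>0$, that

$$I(y,w):=y(T)^\top\bar g_{xx}y(T)+\int_0^T\big(y^\top\bar H_{xx}y+2y^\top\bar H_{xu}w+w^\top\bar H_{uu}w\big)dt\ \ge\ \rho\|w\|_2^2 \tag{4}$$

whenever $w\in L^2$, $w(t)\in U-U$, $\dot y=\bar f_xy+\bar f_uw$ and $y(0)=0$. It implies the Legendre condition [6, Lemma 3.5].

We treat two situations together.

– *Local case:* $(\bar x,\bar u)$ is locally optimal and the Legendre condition holds. If the pair is strictly locally optimal, we speak of the *strict local case*.

– *Global case:* $U$ is compact, $f$ is affine in $u$, $|f(t,x,u)|\le \mathrm{const}\,(1+|x|)$ for $u\in U$, and $h_{uu}$ is positive definite.

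**Remark 2.1.** The case where $U$ is a point is trivial. Otherwise we replace $\mathbb R^m$ by the affine hull of $U$, so that $U$ has interior points. The Legendre inequality then holds for all $w\in\mathbb R^m$.

If $\bar u$ has a continuous representative, we use it. If not, we redefine $\bar u$ on a null set by limits of its values outside that set. In either case we may assume that $\bar u$ is bounded, and that the Legendre inequality and the inclusion in (3) hold for every $t$.

The letter $C$ denotes constants that may change from line to line. They do not depend on the initial data in the sets considered, on the control, or on the parameters $\varepsilon,\eta,\theta,M$ used below.

# 3 Preliminaries

A mapping is *locally d.c.* if each of its components is locally a difference of convex functions. Mappings with locally Lipschitz derivative are locally d.c. We use three results from [12]:

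- Compositions of locally d.c. mappings between Euclidean spaces are locally d.c. (Theorem 4.2).
- A bi-Lipschitz locally d.c. bijection of $\mathbb R^m$ has a locally d.c. inverse (Theorem 5.2).
- A continuous selection of finitely many d.c. mappings on an open convex set is d.c. (Lemma 4.8).

**Remark 3.1.** If $U$ is a polyhedron, then $\Pi_U$ is piecewise affine, hence d.c. Now let $U=\{u: c_i(u)\le0,\ i=1,\dots,k\}$, where the $c_i$ are convex and $C^{2,1}$ and the active gradients are linearly independent at each point of $U$. The multipliers of the projection problem are then unique and continuous. So $\Pi_U(y)$ is locally a continuous selection of the $u$-components of the solutions of finitely many systems

$$u-y+\sum_{i\in A}\nu_i\nabla c_i(u)=0,\qquad c_i(u)=0\quad(i\in A).$$

These solutions are $C^{1,1}$ by the implicit function theorem. Thus $\Pi_U$ is again locally d.c.

**Lemma 3.2.** *Let the d.c. projection condition hold and let $R$ be symmetric and positive definite. Then $G_R:=(R+N_U)^{-1}$ is locally d.c.*

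*Proof.* The mapping $G_R$ is single-valued and Lipschitz continuous by strong monotonicity. The mapping $N(y)=R\Pi_U(y)+y-\Pi_U(y)$ is Lipschitz continuous and locally d.c. The equation $N(y)=q$ has the unique solution $y=q+G_R(q)-RG_R(q)$, and $\Pi_U(y)=G_R(q)$. Hence $N$ is a bi-Lipschitz bijection, and $G_R=\Pi_U\circ N^{-1}$ is locally d.c. □

For a mapping $F$ on a convex set and points $z_1,z_2$ with midpoint $z_0$, put

$$\Delta F=F(z_1)+F(z_2)-2F(z_0).$$

Following [12], a continuous function $\varphi$ *controls* a continuous mapping $F$ if $|\Delta F|\le\Delta\varphi$ for all $z_1,z_2$. In that case $\varphi+\langle e,F\rangle$ is convex whenever $|e|\le1$. If the components of $F$ are $\alpha_i-\beta_i$ with $\alpha_i,\beta_i$ convex, then $\sum_i(\alpha_i+\beta_i)$ controls $F$.

Suppose that $\gamma$ controls $G$ on a convex set containing the values of $F$, and that both $\gamma$ and $G$ are $L$-Lipschitz there. Then

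$$|\Delta(G\circ F)|\le\Delta(\gamma\circ F)+2L|\Delta F|. \tag{5}$$

To see this, write the control inequality for $F(z_1)$, $F(z_2)$ and their midpoint. Then replace that midpoint by $F(z_0)$, which is at distance $|\Delta F|/2$ from it.

If instead $G$ has a Lipschitz derivative and $F$ is Lipschitz continuous, Taylor's formula gives

$$\Delta(G\circ F)=G'(F(z_0))\Delta F+O(|z_1-z_2|^2). \tag{6}$$

A convex $L$-Lipschitz function on a ball extends to one on $\mathbb R^n$ by infimal convolution with $L|\cdot|$. We make this extension without further mention. For such a function $\varphi$ and $r>0$, set $s=2\sqrt n\,r$ and

$$\omega_\varphi(z,r)=\frac1r\sum_{i=1}^n\big[\varphi(z+se_i)+\varphi(z-se_i)-2\varphi(z)\big],$$

where $e_1,\dots,e_n$ is the standard basis.

**Lemma 3.3.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, and write $\omega=\omega_\varphi(z,r)$.*

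*(i) Any two subgradients of $\varphi$ at points of $\mathbb B_r(z)$ differ by at most $2\omega$.*

*(ii) If $\varphi$ controls $F$ on $\mathbb B_{2r}(z)$ and is differentiable at $z$, then $F$ is differentiable at $z$, and $y\mapsto F(y)-F'(z)y$ is $2\omega$-Lipschitz on $\mathbb B_r(z)$.*

*(iii) For every coordinate cube $D$ of side $\ell$, we have $\int_D\omega_\varphi(z,r)\,dz\le 8n^2L\ell^{n-1}r$.*

*Proof.* Take $p\in\partial\varphi(z)$ and let $\psi(y)=\varphi(y)-\varphi(z)-\langle p,y-z\rangle\ge0$. The ball $\mathbb B_{2r}(z)$ lies in the convex hull of the points $z\pm se_i$, so $0\le\psi\le r\omega$ on it. A convex function with values in $[0,r\omega]$ on $\mathbb B_{2r}(z)$ has subgradients of norm at most $\omega$ on $\mathbb B_r(z)$. This proves (i).

For (ii), let $|e|=1$. The convex functions $\varphi\pm\langle e,F\rangle$ have a sum that is differentiable at $z$, so each of them is differentiable there. Hence so is $F$. Put $\tilde F(y)=F(y)-F(z)-F'(z)(y-z)$. The convex functions $\psi\pm\langle e,\tilde F\rangle$ vanish at $z$ together with their gradients, so they are nonnegative. Their sum is $2\psi$, so they are at most $2r\omega$ on $\mathbb B_{2r}(z)$. Both are therefore $2\omega$-Lipschitz on $\mathbb B_r(z)$, and so is half their difference.

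For (iii), restrict $\varphi$ to a coordinate line and put $\delta(y)=\varphi(y)-\varphi(y-s)$. Then $|\delta|\le Ls$, and the integral of $\delta(y+s)-\delta(y)$ over any interval is at most $2Ls^2$. Apply Fubini's theorem and sum over $i$. □

# 4 Regularity of the extremals

In the local case, choose $b>0$ so that $w^\top H_{uu}(t,x,u,\lambda)w\ge\frac\rho2|w|^2$ whenever $x,u,\lambda$ are within $b$ of $\bar x(t),\bar u(t),\bar\lambda(t)$, respectively. For $0<a\le\min\{b,e_0\}$ put

$$U(t)=U\cap\mathbb B_a(\bar u(t)),\qquad \Omega=\{(t,y):|y-\bar x(t)|\le a\}.$$

A measurable control is *admissible* if $u(t)\in U(t)$ a.e. By Gronwall's inequality, we can take $a$ so small that, for all initial data in $\Omega$ and all admissible controls, the state and the adjoint exist and stay within $b$ of $\bar x$ and $\bar\lambda$. In the global case put $U(t)=U$ and $\Omega=[0,T]\times\mathbb R^n$.

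For $(\tau,\xi)\in\Omega$, let $\mathrm P(\tau,\xi)$ be problem (1)–(2) over the admissible controls. Denote its value by $V(\tau,\xi)$ and the set of terminal states of its optimal trajectories by $\mathcal Z(\tau,\xi)$.

Let $\mu(t,x,\lambda)$ be the minimizer of the strongly convex function $H(t,x,\cdot,\lambda)$ over $U(t)$. In the local case we consider it only for $x,\lambda$ within $b$ of $\bar x(t),\bar\lambda(t)$. It is measurable in $t$. Adding the variational inequalities for two minimizers shows that it is Lipschitz continuous in $(x,\lambda)$ on bounded sets, uniformly in $t$.

**Lemma 4.1.** *For $(\tau,\xi)\in\Omega$, every minimizing sequence of $\mathrm P(\tau,\xi)$ has a subsequence converging in $L^2$ to an optimal control. Every optimal control satisfies $u(t)=\mu(t,x(t),\lambda(t))$ a.e.*

*Proof.* We use needle variations. Let $u$ be admissible, with state $x$ and adjoint $\lambda$. For another admissible control $u'$, the states differ by $O(\|u'-u\|_1)$ uniformly. Integration by parts with the adjoint equation gives

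$$J(\tau,\xi;u')-J(\tau,\xi;u)=\int_\tau^T[H(t,x,u',\lambda)-H(t,x,u,\lambda)]\,dt+O(\|u'-u\|_1^2).$$

Define

$$\gamma(u)=\int_\tau^T[H(t,x,u,\lambda)-H(t,x,\mu(t,x,\lambda),\lambda)]\,dt.$$

By strong convexity, $\|u-\mu(\cdot,x,\lambda)\|_2^2\le C\gamma(u)$. Divide $[\tau,T]$ into $N$ equal intervals, and replace $u$ by $\mu(\cdot,x,\lambda)$ on one that contributes at least $\gamma(u)/N$. We obtain

$$\gamma(u)\le N\big(J(\tau,\xi;u)-V(\tau,\xi)\big)+C/N\qquad\text{for every }N.$$

Thus $\gamma$ vanishes at optimal controls and tends to zero along any minimizing sequence $u_k$. By the Arzelà–Ascoli theorem, a subsequence of $(x_k,\lambda_k)$ converges uniformly to some $(x,\lambda)$. Along it, $u_k\to\mu(\cdot,x,\lambda)$ in $L^2$, and this limit is optimal. □

Let $W(t,z)=(X(t,z),\Lambda(t,z))$ be the solution of

$$\dot X=f(t,X,v),\quad \dot\Lambda=-H_x(t,X,v,\Lambda),\quad v=\mu(t,X,\Lambda),\qquad X(T)=z,\quad\Lambda(T)=g_x(z). \tag{7}$$

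We call $(X,v,\Lambda)(\cdot,z)$ the *extremal* with terminal state $z$. In the global case it exists for all $z$.

In the local case, the extremal with terminal state $\bar z:=\bar x(T)$ is $(\bar x,\bar u,\bar\lambda)$. Fix a closed ball $Z_1$ centered at $\bar z$ so small that, for $z\in Z_1$, the extremal exists and $X(t,z)$, $v(t,z)$ stay within $a/4$ of $\bar x(t)$, $\bar u(t)$. Let $Z_0$ be the concentric ball of half the radius. The added constraint in $U(t)$ is inactive, so these extremals satisfy (3). Near $\bar z$ they do not change when $a$ is decreased.

In both cases, Lemma 4.1 shows that an optimal pair whose terminal state $z$ lies in the domain of the extremals is the restriction of $(X,v)(\cdot,z)$. If such a $z$ belongs to $\mathcal Z(s,y)$, the principle of optimality gives

$$X(s,z)=y,\qquad z\in\mathcal Z(t,X(t,z))\subset\mathcal Z(s,y)\quad\text{for }t\in[s,T]. \tag{8}$$

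**Lemma 4.2.** *In the strict local case, for every $r>0$ there is $\delta>0$ such that $\mathcal Z(\tau,\xi)\subset\mathbb B_r(\bar z)$ whenever $|\xi-\bar x(\tau)|\le\delta$.*

*Proof.* Let $|\xi_k-\bar x(\tau_k)|\to0$ and let $u_k$ solve $\mathrm P(\tau_k,\xi_k)$. Extend $u_k$ by $\bar u$ on $[0,\tau_k)$. We have $J(\tau_k,\xi_k;u_k)\le J(\tau_k,\xi_k;\bar u)$, and $J$ is uniformly Lipschitz continuous in the initial state. So the extended controls form a minimizing sequence for $\mathrm P(0,x_0)$. By Lemma 4.1 and strictness, they converge to $\bar u$ in $L^2$. Hence the terminal states converge to $\bar z$. □

**Remark 4.3.** We now fix balls $K_\tau$ of initial states and a number $d>0$ such that

$$(t,y)\in\Omega\ \text{ and }\ \mathcal Z(t,y)\subset Z_0\qquad\text{if }\ \xi\in K_\tau,\ z\in\mathcal Z(\tau,\xi),\ t\ge\tau,\ |y-X(t,z)|\le d. \tag{9}$$

In the strict local case, use Lemma 4.2 to choose $d\le a/2$ with $\mathcal Z(t,y)\subset Z_0$ for $|y-\bar x(t)|\le2d$. Use it again to choose $\delta\le d$ such that the optimal trajectories from $K_\tau:=\mathbb B_\delta(\bar x(\tau))$ stay within $d$ of $\bar x$.

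In the global case, let $K_\tau=K$ be any fixed closed ball and let $d=1$. Take a sufficiently large closed ball $Z_0$, and let $Z_1$ be its concentric double.

By Gronwall's inequality there is $C_0\ge1$ such that, for $z,z'\in Z_1$ and $t,t'\in[0,T]$,

$$\begin{gathered}|W(t,z)-W(t,z')|+|v(t,z)-v(t,z')|\le C_0|z-z'|,\\ |z-z'|\le C_0|W(t,z)-W(t,z')|,\qquad |W(t,z)-W(t',z)|\le C_0|t-t'|.\end{gathered} \tag{10}$$

For each admissible $u$, the gradient of $J(t,\cdot\,;u)$ is the corresponding adjoint at time $t$. We enlarge $C_0$ so that this gradient is bounded by $C_0$ and $C_0$-Lipschitz on $K_t+\mathbb B_d(0)$ and on the balls $\mathbb B_d(X(t,z))$ in (9).

Finally, $v$ is Lipschitz continuous in $(t,z)$ in the global case, and in the local case when $\bar u$ is continuous. Indeed, for $t'$ near $t$, both $v(t,z)$ and $v(t',z)$ lie in $U(t)$, where $H$ is strongly convex. Adding the inequalities (3) at $t$ and $t'$ gives $|v(t,z)-v(t',z)|\le C|t-t'|$.

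The next proposition is the key to the main theorem.

**Proposition 4.4.** *Let the d.c. projection condition hold. Every $z_*\in Z_0$ is the center of a ball $D\subset Z_1$ on which a single Lipschitz convex function $\varphi$ controls $W(t,\cdot)$ for all $t\in[0,T]$.*

*Proof.* Put $p(t,z)=(t,X(t,z),v(t,z),\Lambda(t,z))$. At each point $p$ of the compact closure of $\{p(t,z_*):t\in[0,T]\}$, the matrix $R=H_{uu}(p)$ is positive definite. Let $u$ be the control component of $p$. By Lemma 3.2, on some ball around $Ru-H_u(p)$ the mapping $G_R$ is controlled by a function $\gamma$, and both are $L$-Lipschitz for some $L>0$. Choose $r_p>0$ such that, for $p'\in\mathbb B_{2r_p}(p)$ with control component $u'$, the vector $Ru'-H_u(p')$ lies in that ball and

$$|R-H_{uu}(p')|\le1/(4L).$$

Finitely many balls $\mathbb B_{r_p}(p)$ cover the closure. Assign to each $t$ the first one containing $p(t,z_*)$, and denote its data by $R^t,G^t,\gamma^t,L^t$. This assignment is measurable and takes finitely many values. By (10), for $z$ in a small ball $D$ around $z_*$, each $p(t,z)$ lies in the doubled ball assigned to $t$. The inclusion in (3) says that

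$$v(t,z)=G^t(q(t,z)),\qquad q(t,z):=R^tv(t,z)-H_u(p(t,z)).$$

Fix $z_1,z_2\in D$ and take all second differences in $z$. From (5) and (6),

$$|\Delta v|\le\Delta(\gamma^t\circ q)+2L^t|\Delta q|,\qquad |\Delta q|\le\frac{|\Delta v|}{4L^t}+C\big(|\Delta W|+|z_1-z_2|^2\big).$$

Absorbing $|\Delta v|/2$ on the left, we get

$$|\Delta v(t)|\le k(t):=2\Delta(\gamma^t\circ q(t,\cdot))+C\big(|\Delta W(t)|+|z_1-z_2|^2\big).$$

In particular, $k\ge0$. Now apply (6) to $f$, $H_x$ and $g_x$ in the integral form of (7). For some constant $A$,

$$|\Delta W(t)|\le\beta(t):=A|z_1-z_2|^2+A\int_t^T\big(|\Delta W(s)|+k(s)\big)\,ds.$$

The function $\beta$ is nonincreasing. It dominates both $|\Delta W|$ and $A|z_1-z_2|^2$, so there is a constant $B$ with

$$-\dot\beta(t)\le B\beta(t)+2A\,\Delta(\gamma^t\circ q(t,\cdot))\quad\text{a.e.}$$

Multiply by $e^{Bt}$ and integrate over $[0,T]$. Since $\Delta(|\cdot|^2)=|z_1-z_2|^2/2$, we obtain $\beta(0)\le\Delta\varphi$, where

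$$\varphi(z)=2Ae^{BT}|z|^2+2A\int_0^Te^{Bt}\gamma^t(q(t,z))\,dt.$$

This function is Lipschitz continuous and does not depend on $z_1,z_2$. For every $t$ we have $|\Delta W(t)|\le\beta(t)\le\beta(0)\le\Delta\varphi$, which also shows that $\varphi$ is convex. □

# 5 Lipschitz continuous optimal feedback control

We use the notion of feedback from [6, Definition 5.1], with an arbitrary initial time.

**Definition 5.1.** Let $(x^\circ,u^\circ)$ satisfy (2) on $[\tau,T]$. A function $u^*:[\tau,T]\times\mathbb R^n\to U$ is a *locally optimal feedback control* around $(x^\circ,u^\circ)$ if there are $\varepsilon_0,\bar a>0$ and a set $\Gamma\subset[\tau,T]\times\mathbb R^n$ with the following properties.

(i) $\Gamma$ contains the tube $\{(t,y):t\in[\tau,T],\ |y-x^\circ(t)|\le\varepsilon_0\}$.

(ii) For $(s,y)\in\Gamma$, the equation $\dot x=f(t,x,u^*(t,x))$, $x(s)=y$, has a unique solution $\hat x$ on $[s,T]$, and its graph lies in $\Gamma$.

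(iii) The control $\hat u=u^*(\cdot,\hat x(\cdot))$ is measurable and $\|\hat u-u^\circ\|_\infty\le\bar a$. It minimizes $J(s,y;\cdot)$ among the feasible controls within $\bar a$ of $u^\circ$ whose trajectories have graphs in $\Gamma$.

(iv) $u^*(\cdot,x^\circ(\cdot))=u^\circ$.

We say that $u^*$ is *Lipschitz continuous in $x$* if it is so on the time sections of $\Gamma$, with a constant independent of $t$. The condition that replaces coercivity concerns only the initial time.

– *Nonfocusing:* there are $\theta,r>0$ such that $|X(0,z)-X(0,z')|\ge\theta|z-z'|$ for all $z,z'\in\mathbb B_r(\bar z)$.

**Theorem 5.2.** *Consider the local case, with an arbitrary closed convex set $U$. A locally optimal feedback control around $(\bar x,\bar u)$ that is Lipschitz continuous in $x$ exists if and only if the nonfocusing condition holds. It can be chosen Lipschitz continuous in $(t,x)$ if and only if, in addition, $\bar u$ is continuous.*

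The proof has two ingredients, both used again in Section 6. The first carries an estimate for the optimal terminal state forward in time. It is a quantitative form of the propagation of proximal subgradients in [1, 2]. The second builds the feedback from a family of extremals that do not cross.

**Lemma 5.3.** *In the strict local case and in the global case, there is $C_1\ge1$ with the following property. Let $\xi\in K_\tau$, $z\in\mathcal Z(\tau,\xi)$, $0<\varepsilon\le d$ and $M\ge1$. Suppose that*

$$|z'-z|\le M|\xi'-\xi|\qquad\text{for all }\xi'\in\mathbb B_\varepsilon(\xi),\ z'\in\mathcal Z(\tau,\xi').$$

*Then, for every $t\in[\tau,T]$,*

$$|z'-z|\le C_1M|y-X(t,z)|\qquad\text{for all }y\in\mathbb B_{\varepsilon/C_1}(X(t,z)),\ z'\in\mathcal Z(t,y).$$

*Proof.* Write $x=X(\cdot,z)$ and $u=v(\cdot,z)$, and put $\mathcal R(t,y)=J(t,y;u)-V(t,y)\ge0$. For $y\in\mathbb B_d(x(t))$ and $z'\in\mathcal Z(t,y)$, consider

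$$\psi=J(t,\cdot\,;u)-J(t,\cdot\,;v(\cdot,z')).$$

Then $\psi\le\mathcal R(t,\cdot)$, $\psi(y)=\mathcal R(t,y)$ and $\psi(x(t))\le0$. By Remark 4.3, $\nabla\psi$ is $2C_0$-Lipschitz and

$$\big|\nabla\psi(y)-\big(\Lambda(t,z)-\Lambda(t,z')\big)\big|\le C_0|y-x(t)|. \tag{11}$$

First take $t=\tau$ and $y=\xi'\in\mathbb B_\varepsilon(\xi)$. By (10), (11) and the hypothesis,

$$\mathcal R(\tau,\xi')\le\psi(\xi')-\psi(\xi)\le|\nabla\psi(\xi')||\xi'-\xi|+C_0|\xi'-\xi|^2\le3C_0M|\xi'-\xi|^2.$$

Next take any $t\ge\tau$ and solve the state equation backward from $(t,y)$ with the control $u$. There is $C'\ge1$ such that, for $|y-x(t)|\le\varepsilon/C'$, the solution reaches at time $\tau$ a point $\xi'$ with $|\xi'-\xi|\le C'|y-x(t)|$. Following $u$ up to time $t$ and an optimal control afterwards shows that $\mathcal R(t,y)\le\mathcal R(\tau,\xi')$. Hence

$$\mathcal R(t,y)\le CM|y-x(t)|^2\qquad\text{for }|y-x(t)|\le\varepsilon/C'. \tag{12}$$

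Finally, let $s>0$ satisfy $|y-x(t)|\le s\le\varepsilon/(2C')$. If $\nabla\psi(y)\neq0$, put $y'=y+s\nabla\psi(y)/|\nabla\psi(y)|$. Using $\psi(y)\ge0$ and (12), we get

$$s|\nabla\psi(y)|-C_0s^2\le\psi(y')\le\mathcal R(t,y')\le CMs^2.$$

Letting $s$ decrease to $|y-x(t)|$ gives $|\nabla\psi(y)|\le CM|y-x(t)|$. By (11), $|W(t,z')-W(t,z)|\le CM|y-x(t)|$, and (10) completes the proof. □

**Lemma 5.4.** *Let $Q\subset Z_1$ be a closed ball and $0<\theta\le1$. Suppose that*

$$|X(t,z')-X(t,z'')|\ge\theta|z'-z''|\qquad\text{for }t\in[\tau,T],\ z',z''\in Q. \tag{13}$$

*Put $\Gamma=\{(t,y)\in\Omega:t\ge\tau,\ \mathcal Z(t,y)\subset Q\}$. Then $\mathcal Z$ coincides on $\Gamma$ with a $(C/\theta)$-Lipschitz function $\zeta$. There is a function $u^*$, $(C/\theta)$-Lipschitz in $x$, that generates the unique solution of $\mathrm P(s,y)$ for every $(s,y)\in\Gamma$. It is $(C/\theta)$-Lipschitz in $(t,x)$ if $v$ is Lipschitz continuous in $(t,z)$.*

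*If $z\in Q$ and $\Gamma$ contains a tube around $X(\cdot,z)$ on $[\tau,T]$, then $u^*$ is a locally optimal feedback control around $(X,v)(\cdot,z)$.*

*Proof.* By (8) and (13), $\mathcal Z(t,y)$ is a single point $\zeta(t,y)$ for $(t,y)\in\Gamma$. In particular, the optimal control is unique. For $z=\zeta(t,y)$ and $z'=\zeta(t',y')$,

$$\theta|z-z'|\le|X(t,z)-X(t,z')|\le|y-y'|+C_0|t-t'|.$$

Extend $\zeta$ componentwise to a $(C/\theta)$-Lipschitz mapping on $[\tau,T]\times\mathbb R^n$, and compose it with the projection onto $Q$. Define

$$u^*(t,y)=v(t,\zeta(t,y)).$$

The Lipschitz estimates follow from Remark 4.3.

If $(s,y)\in\Gamma$ and $z=\zeta(s,y)$, then (8) gives $(t,X(t,z))\in\Gamma$ and $\zeta(t,X(t,z))=z$ for all $t\ge s$. So the optimal trajectory solves the closed-loop equation. It is the only solution, because the right-hand side is measurable in $t$ and locally Lipschitz continuous in $x$, uniformly in $t$.

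For the last claim, take $\bar a=a/2$ in the local case and $\bar a=1+\operatorname{diam}U$ in the global case. Every extremal control with terminal state in $Q$ is within $\bar a$ of $v(\cdot,z)$, and every feasible control within $\bar a$ of $v(\cdot,z)$ is admissible. □

*Proof of Theorem 5.2.* Suppose that the nonfocusing condition holds. We first show that $\bar u$ is strictly locally optimal. A feasible control sufficiently close to $\bar u$ in $L^\infty$, with the same cost, solves $\mathrm P(0,x_0)$. It is therefore an extremal with $z\in\mathbb B_r(\bar z)$ and $X(0,z)=x_0$, which forces $z=\bar z$. After decreasing $e_0$, $a$ and $r$, we are in the strict local case and $\mathbb B_r(\bar z)\subset Z_0$.

By Lemma 4.2, there is $\varepsilon\in(0,\delta]$ such that $\mathcal Z(0,\xi)\subset\mathbb B_r(\bar z)$ for $\xi\in\mathbb B_{2\varepsilon}(x_0)$. For these $\xi$, the set $\mathcal Z(0,\xi)$ consists of the unique $z\in\mathbb B_r(\bar z)$ with $X(0,z)=\xi$. This point depends on $\xi$ with Lipschitz constant $M=\max\{1,1/\theta\}$.

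Let $Q$ be the ball centered at $\bar z$ of radius $\min\{r,\varepsilon/(2C_0C_1)\}$. Each $z'\in Q$ satisfies $X(0,z')\in\mathbb B_\varepsilon(x_0)$, so $z'\in\mathcal Z(t,X(t,z'))$ for all $t$. For $z',z''\in Q$, apply Lemma 5.3 with $\xi=X(0,z')$ and $y=X(t,z'')$. This gives (13) with the constant $1/(C_1M)$. By Lemma 4.2, the set $\Gamma$ of Lemma 5.4 contains a tube around $\bar x$. That lemma now provides the feedback, which is Lipschitz continuous in $(t,x)$ if $\bar u$ is continuous.

Conversely, let $u^*$ be a locally optimal feedback control that is Lipschitz continuous in $x$. By Gronwall's inequality, the closed-loop state and control starting from $(0,\xi)$ depend on $\xi$ near $x_0$ in a Lipschitz way, in the uniform norm. For $\xi=x_0$ they equal $(\bar x,\bar u)$.

For $\xi$ close to $x_0$, the constraints involving $\bar a$ and $\Gamma$ in Definition 5.1(iii) are therefore inactive. So the closed-loop control is locally optimal and satisfies (3). By convexity of $H$ on $U(t)$, it is the extremal control with some terminal state $\zeta(\xi)$. The mapping $\zeta$ is Lipschitz continuous and satisfies $X(0,\zeta(\xi))=\xi$, so it is injective. By invariance of domain, its image contains a neighborhood of $\bar z$. This proves the nonfocusing condition.

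Finally, if $u^*$ is Lipschitz continuous in $(t,x)$, then $\bar u=u^*(\cdot,\bar x(\cdot))$ is continuous. □

The next statement follows from the usual stability argument under coercivity; compare [5].

**Proposition 5.5.** *For a locally optimal pair, coercivity implies the nonfocusing condition.*

*Proof.* Let $z,z'\in\mathbb B_r(\bar z)$ and $\sigma=|z-z'|$. Denote by $y,w,q$ the differences of the states, controls and adjoints of the two extremals. They are uniformly $O(\sigma)$, and $w(t)\in U-U$. Linearizing (3) at the reference solution gives

$$\dot y=\bar f_xy+\bar f_uw+O(r\sigma),\qquad -\dot q=\bar H_{xx}y+\bar H_{xu}w+\bar f_x^\top q+O(r\sigma),$$

with $q(T)=\bar g_{xx}y(T)+O(r\sigma)$. Monotonicity of $N_U$ gives

$$w^\top(\bar H_{ux}y+\bar H_{uu}w+\bar f_u^\top q)\le Cr\sigma^2.$$

Put $\kappa=|y(0)|+r\sigma\le C\sigma$. Integrating the derivative of $q^\top y$, we get $I(y,w)\le C\sigma\kappa$.

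The solution of $\dot y_0=\bar f_xy_0+\bar f_uw$, $y_0(0)=0$, satisfies $\|y-y_0\|_\infty\le C\kappa$. Hence (4) yields $\rho\|w\|_2^2\le I(y_0,w)\le C\sigma\kappa$. Therefore

$$\sigma^2=|y(T)|^2\le C(\|w\|_2^2+\kappa^2)\le C\sigma(|y(0)|+r\sigma).$$

For small $r$ this gives $\sigma\le C|y(0)|$. □

Coercivity and isolatedness imply that $\bar u$ is continuous [6, Theorem 4.4]. Thus Theorem 5.2 and Proposition 5.5 contain [6, Theorem 5.2]. They also show that a feedback Lipschitz continuous in the state exists under coercivity alone.

**Example 5.6.** Let $n=m=1$, $T=2\pi$, $U=[0,\infty)$, $f=u\sin t$, $h=u^2/2$, $g=-x^2/4$ and $x_0=0$. For $u\ge0$ we have $(\int u\sin t\,dt)^2\le\frac\pi2\|u\|_2^2$, so $\bar u=0$ is optimal. The extremals satisfy

$$v(t,z)=\tfrac12\max\{z\sin t,0\},\qquad X(0,z)=(1-\pi/4)z.$$

By Theorem 5.2, a Lipschitz continuous optimal feedback exists. However, for $w=\sin t$ the form in (4) equals $\pi-\pi^2/2<0$. Moreover, $\bar H_u\equiv0$, so no constraint is strongly active. Restricting the variations by such constraints, as in [7], does not restore coercivity.

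# 6 Optimal feedback control without coercivity

We now state the main result. The balls $K_\tau$ are those of Remark 4.3.

**Theorem 6.1.** *Let the d.c. projection condition hold, and consider either the strict local case or the global case. There are constants $C,c,\eta_0>0$ such that, for every $\tau\in[0,T)$ and $\eta\in(0,\eta_0]$, there is a set $E(\tau,\eta)\subset K_\tau$ with*

$$\operatorname{meas}\big(E(\tau,\eta)+\mathbb B_{\eta^2}(0)\big)\le C\eta, \tag{14}$$

*for which the following holds at every $\xi\in K_\tau\setminus E(\tau,\eta)$.*

*(i) Problem $\mathrm P(\tau,\xi)$ has a unique solution. Around it there is a locally optimal feedback control $u^*$, with tube radius $\varepsilon_0=c\eta^2$ and Lipschitz constant $C/\eta$ in $x$.*

*(ii) For every $(s,y)$ in the corresponding set $\Gamma$, the feedback generates the unique solution of $\mathrm P(s,y)$. In the global case it is therefore globally optimal.*

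*(iii) In the global case, and in the strict local case with $\bar u$ continuous, $u^*$ is $(C/\eta)$-Lipschitz in $(t,x)$.*

We outline the argument first. As in the smooth theory [3, 8], two kinds of initial states must be removed. Near those of the first kind, optimal trajectories can have distant terminal states; semiconcavity of $V$ shows that such states are rare. Those of the second kind are nearly conjugate, in the sense that the least singular value of $X_z$ is small compared with $\eta$ or with the nonlinearity of $X$ at scale $\eta$. Proposition 4.4 bounds this nonlinearity on average, so the area formula shows that these states are rare too.

*Proof of Theorem 6.1.* We decrease $\eta_0\le1$ as needed, independently of $\tau$. In particular, we assume $2\eta_0^2<d$.

*Step 1: distant terminal states.* By Remark 4.3, the function

$$\Psi(\xi)=\tfrac{C_0}2|\xi|^2-V(\tau,\xi)=\sup_u\Big[\tfrac{C_0}2|\xi|^2-J(\tau,\xi;u)\Big]$$

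is convex and Lipschitz continuous on $K_\tau+\mathbb B_d(0)$, with a constant independent of $\tau$. At an interior point $\xi$, the vector $C_0\xi-\Lambda(\tau,z)$ is a subgradient for every $z\in\mathcal Z(\tau,\xi)$. Define

$$E_1=\{\xi_0\in K_\tau:\ \omega_\Psi(\xi_0,2\eta^2)>\eta/(8C_0)\}.$$

Lemma 3.3(iii) and Chebyshev's inequality give $\operatorname{meas}(E_1)\le C\eta$.

Let $\xi_0\in K_\tau\setminus E_1$, and let $z',z''$ be optimal terminal states for two initial states in $\mathbb B_{2\eta^2}(\xi_0)$. By Lemma 3.3(i),

$$|\Lambda(\tau,z')-\Lambda(\tau,z'')|\le\eta/(4C_0)+4C_0\eta^2.$$

For small $\eta_0$, (10) then yields

$$|z'-z''|\le\eta/4+4C_0(1+C_0)\eta^2\le\eta/2. \tag{15}$$

*Step 2: nearly conjugate states.* By Proposition 4.4, we can cover $Z_0$ by finitely many balls $D_j$ such that, on the concentric double of $D_j$, a Lipschitz convex function $\varphi_j$ controls every $X(t,\cdot)$. These doubles lie in $Z_1$. Let $2\eta_0$ be smaller than the radii of all the $D_j$.

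If $\varphi_j$ is differentiable at $z\in D_j$, then $X_z(t,z)$ exists for all $t$ by Lemma 3.3(ii). Let $\sigma(z)$ be the least singular value of $X_z(\tau,z)$. Let $N_j$ consist of the points of $D_j$ at which $\varphi_j$ is not differentiable, together with those at which

$$\sigma(z)\le\eta+8C_0C_1\,\omega_{\varphi_j}(z,\eta).$$

Put $E_2=\bigcup_jX(\tau,N_j)$. The function $\varphi_j$ is differentiable almost everywhere, and $|\det X_z|\le C_0^{n-1}\sigma$. The area formula for Lipschitz mappings and Lemma 3.3(iii) give

$$\operatorname{meas}(E_2)\le\sum_j\int_{N_j}|\det X_z(\tau,z)|\,dz\le C\sum_j\int_{D_j}\big(\eta+\omega_{\varphi_j}(z,\eta)\big)\,dz\le C\eta.$$

Now define

$$E(\tau,\eta)=\{\xi\in K_\tau:\ \mathbb B_{\eta^2}(\xi)\cap K_\tau\subset E_1\cup E_2\}.$$

The part of its $\eta^2$-neighborhood inside $K_\tau$ lies in $E_1\cup E_2$. The rest lies in a shell of measure $O(\eta^2)$. This proves (14).

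*Step 3: the initial time.* Let $\xi\in K_\tau\setminus E(\tau,\eta)$. Choose $\xi_0\in K_\tau\setminus(E_1\cup E_2)$ with $|\xi-\xi_0|\le\eta^2$, and choose $z_0\in\mathcal Z(\tau,\xi_0)$. Since $X(\tau,z_0)=\xi_0\notin E_2$, we have $z_0\in D_j\setminus N_j$ for some $j$. Put $Q=\mathbb B_\eta(z_0)$ and $\sigma=\sigma(z_0)$. Then $\eta<\sigma\le C_0$, and Lemma 3.3(ii) shows that, for every $t$,

$$z\mapsto X(t,z)-X_z(t,z_0)z\quad\text{is Lipschitz on }Q\text{ with constant }\frac{\sigma}{4C_0C_1}. \tag{16}$$

In particular,

$$|X(\tau,z')-X(\tau,z'')|\ge\tfrac\sigma2|z'-z''|\qquad\text{for }z',z''\in Q. \tag{17}$$

By (15), $\mathcal Z(\tau,\xi')\subset\mathbb B_{\eta/2}(z_0)$ for all $\xi'\in\mathbb B_{2\eta^2}(\xi_0)$. Together with (17), this shows that $\mathcal Z(\tau,\cdot)$ is single-valued and $(2/\sigma)$-Lipschitz on that ball. Thus Lemma 5.3 applies both at $\xi_0$ and at $\xi$, with $\varepsilon=\eta^2$ and $M=2C_0/\sigma$.

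*Step 4: later times.* Let $z'$ be close to $z_0$, so that $z'\in Q$ and $X(\tau,z')\in\mathbb B_{2\eta^2}(\xi_0)$. By (17), $z'$ is the optimal terminal state for $(\tau,X(\tau,z'))$. By (8), $z'\in\mathcal Z(t,X(t,z'))$ for all $t\ge\tau$. For $z'$ sufficiently close to $z_0$, Lemma 5.3 at $\xi_0$ gives

$$|z'-z_0|\le C_1M|X(t,z')-X(t,z_0)|.$$

Hence the least singular value of $X_z(t,z_0)$ is at least $\sigma/(2C_0C_1)$. In view of (16) and $\sigma>\eta$, condition (13) holds on the whole ball $Q$ with

$$\theta=c\eta,\qquad c:=1/(4C_0C_1).$$

Lemma 5.4 provides a set $\Gamma$ and a function $u^*$ with Lipschitz constant $C/\eta$.

It remains to find a tube inside $\Gamma$. Let $z$ be the optimal terminal state for $(\tau,\xi)$, so that $|z-z_0|\le\eta/2$. If $t\ge\tau$, $|y-X(t,z)|\le c\eta^2$ and $z'\in\mathcal Z(t,y)$, then Lemma 5.3 at $\xi$ gives

$$|z'-z|\le C_1Mc\eta^2=\eta^2/(2\sigma)\le\eta/2.$$

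So $z'\in Q$, and $(t,y)\in\Gamma$. All the assertions now follow from Lemma 5.4 and the last paragraph of Remark 4.3. □

**Corollary 6.2.** *Under the assumptions of Theorem 6.1, the closed set $S_\tau=\bigcap_{0<\eta\le\eta_0}\operatorname{cl}E(\tau,\eta)$ satisfies*

$$\operatorname{meas}(S_\tau+\mathbb B_\varepsilon(0))\le C\sqrt\varepsilon$$

*for all small $\varepsilon>0$. Its upper Minkowski dimension, and hence its Hausdorff dimension, is at most $n-1/2$. For every $\xi\in K_\tau\setminus S_\tau$, assertions (i)–(iii) of Theorem 6.1 hold with some $\eta$.*

For the proof, apply (14) with $\eta=\sqrt{2\varepsilon}$.

The following two examples belong to the global case. The first shows that the exponents are sharp.

**Example 6.3.** Construct a Cantor set $F\subset[0,1]$ by removing, at step $k\ge1$, an open middle interval of length $\ell_k=2^{-k}k^{-2}$ from each of the $2^{k-1}$ remaining intervals. This is possible because $\sum_k2^{k-1}\ell_k<1$. Let $n=m=T=1$, $U=[-2,2]$, $f=u$, $h=u^2/2$, and

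$$\chi(z)=\int_0^z\operatorname{dist}(s,F)\,ds,\qquad g(z)=-\frac{z^2}2+\int_0^z\chi(s)\,ds.$$

Then $g''$ is Lipschitz continuous and $\chi$ is strictly increasing. Take $K\supset[0,1]$.

By Jensen's inequality, optimal controls are constant. So $\mathrm P(0,\xi)$ reduces to minimizing the strictly convex function $(z-\xi)^2/2+g(z)$ over $|z-\xi|\le2$. For $z\in[0,1]$ and $\xi=\chi(z)$, the optimal control is $z-\xi$, and $X(0,z)=\chi(z)$. Since $\chi'=0$ on $F$, Theorem 5.2 shows that no Lipschitz continuous optimal feedback exists around the solution starting from any point of $\chi(F)$. Hence $\chi(F)\subset S_0$.

Put $\eta_k=\ell_k/2$. The function $\chi$ maps each interval removed at step $k$ onto an interval of length $\eta_k^2$. The union $A_k$ of these images satisfies

$$\operatorname{meas}(A_k)=2^{k-1}\eta_k^2=\frac{\eta_k}{4k^2},\qquad k\le\log_2(1/\eta_k).$$

Every point of $A_k$ is within $\eta_k^2$ of $\chi(F)$. On $A_k$, the derivative of the optimal control with respect to $\xi$ equals $1/\operatorname{dist}(z,F)-1\ge1/\eta_k-1$. Consequently, for any $\alpha>0$:

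- the right-hand side of (14) cannot be replaced by $C\eta^{1+\alpha}$;
- outside a set of measure $O(\eta)$, one cannot obtain the radius $c\eta^{2-\alpha}$;
- outside a set of measure $O(\eta)$, one cannot obtain the Lipschitz constant $C\eta^{-1+\alpha}$.

An interval shorter than $\eta_k^2$ meets at most one of the $2^k$ pieces of $\chi(F)$ at step $k$. Give each piece the mass $2^{-k}$. The mass distribution principle then shows that $\chi(F)$ has Hausdorff dimension at least $1/2$. Adding $n-1$ state variables with zero dynamics gives dimension $n-1/2$.

The second example shows that the assumption on $\Pi_U$ cannot be omitted, even for polynomial data.

**Example 6.4.** Let $n=m=2$, $T=1$, $f=u$, $h=|u|^2/2$ and $g=-|x|^2/2$. Take the compact convex set

$$U=\sum_{k\ge1}2^{-k}[-w_k,w_k],$$

where $\{w_k\}$ is dense in the unit circle. With $\tilde u=\int_0^1u\,dt$ we have

$$J(0,\xi;u)=\tfrac12\|u-\tilde u\|_2^2-\tfrac12|\xi|^2-\langle\xi,\tilde u\rangle.$$

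The optimal controls are thus the constants that maximize $\langle\xi,\cdot\rangle$ over $U$. They are not unique when $\xi$ is orthogonal to some $w_k$, and such $\xi$ are dense in $\mathbb R^2$. Hence the conclusion of Theorem 6.1 fails for $\tau=0$ at every initial state.

# 7 Regularity of the value function

The construction above also gives a quantitative counterpart of [6, Theorem 6.2] that does not require coercivity. Recall that $V$ is the value over the controls within $a$ of $\bar u$ in the local case, and the usual value function in the global case.

**Theorem 7.1.** *Under the assumptions of Theorem 6.1, let $E(\tau,\eta)$ be the set constructed in its proof, and let $\xi\in K_\tau\setminus E(\tau,\eta)$. In the open tube of radius $c\eta^2$ around the optimal trajectory, $V$ is differentiable with respect to the state, and its gradient is $(C/\eta)$-Lipschitz in $(t,y)$. In particular, $V(\tau,\cdot)$ is of class $C^{1,1}$ near every point of $K_\tau\setminus S_\tau$.*

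*Proof.* Let $\zeta$ be the function from Lemma 5.4 and put $p(t,y)=\Lambda(t,\zeta(t,y))$. By (10), $p$ is $(C/\eta)$-Lipschitz in the tube. Take two points $(t,y)$ and $(t,y')$ of the tube, and use the optimal control for the first as a competitor for the second. By Remark 4.3,

$$V(t,y')-V(t,y)\le\langle p(t,y),y'-y\rangle+\tfrac{C_0}2|y'-y|^2.$$

Interchanging $y$ and $y'$ and using the Lipschitz continuity of $p$, we obtain

$$\big|V(t,y')-V(t,y)-\langle p(t,y),y'-y\rangle\big|\le\frac C\eta|y'-y|^2.$$

Thus $V_y=p$, which proves the theorem. □

# References

[1] P. Cannarsa, H. Frankowska. Local regularity of the value function in optimal control, Systems Control Lett., 62(9), 791–794, 2013.

[2] P. Cannarsa, H. Frankowska, T. Scarinci. Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, SIAM J. Control Optim., 53(6), 3642–3672, 2015.

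[3] P. Cannarsa, C. Sinestrari. Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control, Birkhäuser Boston, 2004.

[4] N. Caroff, H. Frankowska. Conjugate points and shocks in nonlinear optimal control, Trans. Amer. Math. Soc., 348(8), 3133–3153, 1996.

[5] A. L. Dontchev, W. W. Hager. Lipschitzian stability in nonlinear control and optimization, SIAM J. Control Optim., 31(3), 569–603, 1993.

[6] A. L. Dontchev, M. I. Krastanov, V. M. Veliov. On the existence of Lipschitz continuous optimal feedback control, Vietnam J. Math., 47, 579–597, 2019. Statement numbers refer to Research Report 2018-04, ORCOS, TU Wien.

[7] A. L. Dontchev, K. Malanowski. A characterization of Lipschitzian stability in optimal control, in Calculus of Variations and Optimal Control, Research Notes in Mathematics 411, Chapman & Hall/CRC, 62–76, 1999.

[8] W. H. Fleming. The Cauchy problem for a nonlinear first order partial differential equation, J. Differential Equations, 5, 515–530, 1969.

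[9] K. Malanowski, H. Maurer. Sensitivity analysis for parametric control problems with control-state constraints, Comput. Optim. Appl., 5, 253–283, 1996.

[10] C. Mantegazza, A. C. Mennucci. Hamilton–Jacobi equations and distance functions on Riemannian manifolds, Appl. Math. Optim., 47, 1–25, 2003.

[11] S. Marx, E. Pauwels. Path differentiability of ODE flows, J. Differential Equations, 338, 321–351, 2022.

[12] L. Veselý, L. Zajíček. Delta-convex mappings between Banach spaces and applications, Dissertationes Math., 289, 1989.
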